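# Convergence and exponential divergence of the total least squares dynamic mode decomposition without a finite-dimensional invariant subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dynamic mode decomposition based on total least squares (TLS-DMD) converges almost surely when the observables span a finite-dimensional invariant subspace of the Koopman operator. We ask whether it approximates that operator, as the rank $r$ grows, when there is no such subspace. Under isotropic noise, its finite large-data limits are oblique projections of the Koopman operator. They converge if the full sequence of observables obeys a bounded linear law and enough observables are recorded. Otherwise they can diverge exponentially. Take any non-affine real-analytic diffeomorphism of the $d$-torus, sampled from a positive analytic density and observed through a pulse with Fourier coefficients $e^{-\rho|k|}$, with $\rho$ small. The large-data norm of the computed operator is then at least $\exp(cr^{1/d})$, both at full rank and in the limit of many observables. The same holds for Gaussian pulses if the map is sufficiently nonlinear. For hyperbolic maps in $SL_2(\mathbb Z)$, a Gaussian pulse and a generic recalibration of the sensors, the limiting eigenvalues accumulate at every complex number. Noise-corrected least squares DMD converges to the Koopman operator in all these examples.

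**Keywords** dynamic mode decomposition, total least squares, Koopman operator, oblique projection, Runge phenomenon

## 1. Introduction

The dynamic mode decomposition (DMD) [1] fits a linear model $Y\approx AX$ to snapshot matrices $X,Y\in\mathbb R^{m\times n}$. Its use for nonlinear systems rests on a convergence theorem: for noise-free data, the least squares fit tends to the Koopman operator as the numbers of snapshots and observables grow [2, 3].

Sensor noise biases the least squares fit, and a standard remedy is total least squares (TLS) [4, 5]; see the survey [6]. Aishima [7] proved that the eigenpairs of TLS-DMD converge with probability one. His theorem assumes a finite-dimensional invariant subspace. The general consistency theory of TLS [8–10] likewise assumes an exact finite linear relation. It is known that an individual TLS problem can be worse conditioned than its least squares counterpart [5, 11]. As far as we know, however, it has not been decided whether TLS-DMD has a convergence theorem like that of [3]. The convergent method of [12] imposes a unitarity constraint and is a different algorithm.

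We show that there is no such theorem in general, and we identify a mechanism of failure. The noise disappears in the large-data limit, but the orthogonal projection of least squares is replaced by an oblique one. We prove three results about it.

- If infinitely many observables obey a bounded linear law and enough of them are recorded, TLS-DMD converges as the rank grows. If the law is compact, so do the nonzero eigenvalues (Theorem 6). This extends [7] to infinite rank.
- For an analytic pulse moved by a nonlinear analytic diffeomorphism of a torus, TLS-DMD is exponentially unstable (Theorem 12). Either strong nonlinearity or a sufficiently narrow pulse with exponential spectrum suffices. For pulses of Sobolev type, the same dynamics is covered by Theorem 6. Thus smoother data can destroy convergence.
- For hyperbolic automorphisms of the 2-torus and a generically recalibrated Gaussian pulse, the eigenvalues accumulate everywhere in $\mathbb C$ and the one-step prediction error is unbounded (Theorem 14).

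Section 2 describes the Koopman framework and the noise. Section 3 recalls TLS-DMD and the theorem of [7]. Section 4 identifies the large-data limit and treats linear laws of infinite rank. Section 5 introduces the pulse model and the key lemmas. Section 6 proves the divergence theorems, and Section 7 concludes.

## 2. Koopman spectral analysis and DMD

Let $f:\Omega\to\Omega$, and let $\mu$ be a probability measure for which the Koopman operator $K\varphi=\varphi\circ f$ is bounded on $L^2(\mu)$. Norms and inner products of functions refer to this space. Let $g=(g_1,g_2,\dots)$ be real observables with $\sum_i\|g_i\|^2<\infty$, and define

$$\Psi:\ell^2\to L^2(\mu),\qquad \Psi b=\sum_i b_ig_i,\qquad W=\Psi\Psi^*.$$

We assume that $\Psi$ is injective. The nonzero eigenvalues $\omega_1\ge\omega_2\ge\cdots$ of $W$ are the energies of the proper orthogonal decomposition.

Only the vector $g^{(m)}$ of the first $m$ observables is recorded. Let $\Psi_m$ be the restriction of $\Psi$ to $\mathbb R^m$, let $V_m$ be its range, and let $P_m$ be the orthogonal projection onto $V_m$. Put $W_m=\Psi_m\Psi_m^*$. We allow $m=\infty$, with $V_\infty$ the closure of the range of $\Psi$.

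**Assumption 1** The columns of $X$ and $Y$ are

$$x_\ell=g^{(m)}(z_\ell)+\xi_\ell,\qquad y_\ell=g^{(m)}(f(z_\ell))+\xi'_\ell\qquad(1\le\ell\le n).$$

Either the $z_\ell$ are independent with law $\mu$, or $\mu$ is invariant and ergodic, $z_1$ has law $\mu$, and $z_{\ell+1}=f(z_\ell)$. The noise vectors are i.i.d., independent of the states, with mean zero and covariance $\sigma^2I$, where $\sigma\ge0$. On a trajectory we also allow $\xi'_\ell=\xi_{\ell+1}$.

A fitted matrix $\hat A$ defines an approximation $\hat T:V_m\to V_m$ of $K$ by

$$\hat T\Psi_mb=\Psi_m\hat A^\top b .$$

As in [3], convergence to the Koopman operator means $\hat TP_m\varphi\to K\varphi$, with the limit $n\to\infty$ taken first.

For noise-free least squares DMD of rank $r$, the large-data limits are $PK|_{V_m}$. Here $P$ is an orthogonal projection onto $r$ leading eigenvectors of $W_m$. These limits have norm at most $\|K\|$. Since $\|(I-P)\Psi_m\|^2\le\omega_{r+1}$, they converge to $K$ as $r\to\infty$ whenever $V_\infty=L^2(\mu)$. Noise-corrected DMD, which subtracts $\sigma^2I$ from $n^{-1}XX^\top$ (cf. [4]), has the same limits under Assumption 1.

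## 3. Total least squares DMD

The following is equivalent to the algorithm of [5] analyzed in [7]. The superscript $+$ denotes the pseudoinverse.

**Algorithm 1** Total least squares DMD

*Input:* $X,Y\in\mathbb R^{m\times n}$ and a rank $r\le\min(m,n)$.

1. Form $Z=[X^\top,Y^\top]^\top$, and let $R$ contain $r$ leading right singular vectors of $Z$.
2. Set $\hat X=XR$, $\hat Y=YR$ and $\hat A=\hat Y\hat X^+$.
3. Return $\hat A$ and the $r$ eigenvalues of $\hat X^+\hat Y$.

The algorithm requires $\operatorname{rank}\hat X=r$. If this fails, we set $\|\hat T\|=\infty$.

**Theorem 2** ([7], using [8]) Suppose that all noise vectors are independent, that $g^{(m)}\circ f=Ag^{(m)}$ for a matrix $A$, and that $r=m$. Then $\hat A\to A$ with probability one. The computed eigenvalues converge to those of $A$, and accumulation points of the eigenvectors lie in the corresponding invariant subspaces.

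A rank-deficient version, based on [9], is also proved in [7]. In both versions the noise-free data obey an exact linear relation of finite rank. We remove this hypothesis.

**Problem 3** Under Assumption 1, decide whether Algorithm 1 converges to the Koopman operator as $r\to\infty$.

## 4. Infinite-rank case

Put $S_m=W_m+KW_mK^*$, with eigenvalues $s_1\ge s_2\ge\cdots$. We have $s_r>0$ for $r\le m$.

**Definition 4** A *leading projection* $Q$ is an orthogonal projection onto the span of $r$ orthonormal eigenvectors of $S_m$ for $s_1,\dots,s_r$. It is *admissible* if $QW_mQ$ is invertible on $\operatorname{ran}Q$. In that case set

$$\Pi=W_mQ(QW_mQ)^{-1}Q,\qquad E=\Psi_m^*Q(QW_mQ)^{-1}Q\Psi_m .$$

The operator $\Pi$ is an oblique projection, and $E$ is an orthogonal projection of rank $r$. Directly from the definitions,

$$Q\Pi=Q,\qquad \Pi\Psi_m=\Psi_mE, \tag{1}$$

$$\|(I-Q)\Psi_m\|\le\sqrt{s_{r+1}},\qquad \|(I-Q)K\Psi_m\|\le\sqrt{s_{r+1}}. \tag{2}$$

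**Lemma 5** Suppose Assumption 1 holds.

(a) Fix $r\le m<\infty$. With probability one, every finite accumulation point of $\hat T$ as $n\to\infty$ equals $\Pi K|_{V_m}$ for an admissible $Q$. If all leading projections are admissible, $\hat T$ is eventually bounded. Along a subsequence corresponding to $Q$, the computed eigenvalues tend to the roots of

$$\det\big((QKW_mQ-\lambda QW_mQ)|_{\operatorname{ran}Q}\big)=0. \tag{3}$$

(b) Fix $r$ and suppose $V_\infty=L^2(\mu)$. For $m=\infty$ and for all large $m$, every leading projection is admissible. Every sequence of pairs $(Q,\Pi)$ with $m\to\infty$ has a subsequence converging in norm to such a pair for $m=\infty$.

**Proof** Let $\Theta=[\Psi_m,K\Psi_m]$, so that $\Theta\Theta^*=S_m$. The states and the noise are jointly ergodic. Hence $n^{-1}ZZ^\top\to\Theta^*\Theta+\sigma^2I$ with probability one.

The columns of $[\hat X^\top,\hat Y^\top]^\top$ span a leading $r$-dimensional eigenspace $\mathcal T_n$ of $ZZ^\top$. Adding $\sigma^2I$ does not change eigenspaces, so every accumulation point of $\mathcal T_n$ has the form

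$$\mathcal T=\{(\Psi_m^*v,\Psi_m^*K^*v):v\in\operatorname{ran}Q\}$$

with $Q$ leading. The graph of $\hat A$ contains $\mathcal T_n$. If $\hat A$ is bounded along the subsequence, then $\mathcal T$ also lies in a graph. Thus $\Psi_m^*$ is injective on $\operatorname{ran}Q$, which means that $Q$ is admissible.

The matrix $\hat A$ depends only on $\mathcal T_n$, and it does so continuously near $\mathcal T$ when $Q$ is admissible. Therefore

$$\hat A^\top\to\Psi_m^*Q(QW_mQ)^{-1}QK\Psi_m. \tag{4}$$

In convergent bases of $\mathcal T_n$, the matrix $\hat X^+\hat Y$ tends to $(QW_mQ)^{-1}QW_mK^*Q$. This proves (a).

In (b), $W$ is injective, so every leading projection for $m=\infty$ is admissible. Moreover, $W_m\to W$ and $S_m\to S_\infty$ in norm, and $S_\infty$ is compact with $s_r>0$. Hence leading projections accumulate in norm at leading projections, and the assertion follows by continuity. (QED)

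The noise level has disappeared, and Problem 3 is now a question about $\Pi$. We first allow the linear law of Theorem 2 to have infinite rank.

**Theorem 6** Suppose Assumption 1 holds and $g\circ f=Ag$ for a bounded operator $A$ on $\ell^2$. Put $a=1+\|A\|^2$. Let $m=m(r)\ge r$ be finite and satisfy $\|W-W_m\|\le\omega_r/(4a)$. Then, with probability one,

$$\lim_{r\to\infty}\limsup_{n\to\infty}\|\hat TP_m\varphi-K\varphi\|=0\qquad\text{for all }\varphi\in V_\infty .$$

If $A$ is compact, then also $\lim_r\limsup_n\|\hat A-A\|=0$, where $\hat A$ is extended by zero. In that case the nonzero eigenvalues of $A$ are recovered with their algebraic multiplicities and spectral projections. The computed eigenvalues have no other nonzero accumulation points.

**Proof** Since $K\Psi=\Psi A^\top$, we have $S_m\le aW$. Put $\varepsilon=\|W-W_m\|$. Then $\omega_r/2\le\omega_r-\varepsilon\le s_r\le a\omega_r$, so $\varepsilon\le s_r/(2a)$. For a unit vector $v$ in the range of a leading projection,

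$$\langle W_mv,v\rangle\ge s_r/a-\varepsilon\ge s_r/(2a).$$

Thus $Q$ is admissible and

$$\|\Psi_m^*Q(QW_mQ)^{-1}Q\|^2\le 2a/s_r. \tag{5}$$

By (1), (2) and (5), $\|\Pi\|^2\le1+\|(I-Q)\Pi\|^2\le1+2a$. Also

$$(I-\Pi)\Psi_m=\Psi_m(I-E)=(I-Q)\Psi_m(I-E) \tag{6}$$

has norm at most $\sqrt{s_r}\to0$. Hence $\Pi\to I$ strongly on $V_\infty$, uniformly in the choice of $Q$. Since $KV_\infty\subset V_\infty$, Lemma 5 gives the first assertion.

Let $J_m$ be the projection of $\ell^2$ onto $\mathbb R^m$. We have $\|\Psi(I-J_m)\|^2=\varepsilon$. By (5), the limit (4) differs from $EA^\top J_m$ by at most $\|(I-J_m)A^\top\|$. By (6), $(J_m-E)\Psi^*\to0$. The range of $\Psi^*$ is dense, so $E\to I$ strongly. For compact $A$, these facts give convergence in norm. The spectral assertions follow from perturbation theory [13, Chapter IV]. (QED)

## 5. Pulse model and key lemmas

Let $\Omega=\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. Let $f$ be a real-analytic diffeomorphism, identified with a lift when convenient. Let $\mu=p\,dx$ with $p$ positive and real-analytic. Write $e_k(x)=e^{ik\cdot x}$ and $v=\sum_k\hat v(k)e_k$.

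Fix a positive nonincreasing function $w$, put $w_k=w(|k|)$, and suppose $\sum_kw_k<\infty$. The snapshot at state $z$ is the pulse $U(\cdot-z)$ with $\hat U(k)=\sqrt{w_k}$. Its real Fourier coordinates are

$$\sqrt{w_0},\qquad\sqrt{2w_k}\cos(k\cdot z),\qquad\sqrt{2w_k}\sin(k\cdot z),$$

with one $k$ from each pair $\pm k\ne0$, ordered by $|k|$. These are also the features of a translation-invariant kernel. After complexification and a unitary change of coordinates, $\Psi b=\sum_k\sqrt{w_k}\,b_ke_k$. In particular $V_\infty=L^2(\mu)$.

If $w(t)=(1+t^2)^{-s}$ with $s>d/2$, the range of $\Psi$ is the Sobolev space $H^s$, on which $K$ is bounded. Theorem 6 then gives convergence whenever $m/r$ exceeds a suitable constant. Such Sobolev invariance was used for least squares kernel methods in [14].

We now consider faster decay. Let $B$ be the open unit ball of $\mathbb R^d$, write $|\cdot|$ also for volume, and set

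$$B_x=B\cup Df(x)^\top B,\qquad\mathcal U=\bigcup_xB_x,\qquad D(f)=|\mathcal U|/|B| .$$

For $d=1$, this is $D(f)=\max|f'|$.

The plan is to show that the range of $Q$ nearly contains all wave packets at $x$ with frequencies in $NB_x$, for a suitable $N$. If $\Pi$ is not large, analyticity spreads this property from one position to all positions. The rank would then have to cover all frequencies in $N\mathcal U$, and there are too many of them.

The tools are classical: Gaussian wave packets [15], dimension counting in the manner of Landau [16], and the two-constants theorem [17]. The resulting instability is analogous to the Runge phenomenon; see [18].

Below, $c,C>0$ denote constants independent of $N$, $r$, $x$, $k$ and $Q$. Put $\gamma_N(y)=(N/2\pi)^{d/2}e^{-N|y|^2/2}$.

**Lemma 7** Let $h$ be periodic and real-analytic, and let $\delta>0$. If $|\xi|\le N/\delta$ and $\Delta=\eta-Df(x)^\top\xi$ satisfies $|\Delta|\ge\delta N$, then

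$$\Big|\int_{\mathbb R^d}\gamma_N(y-x)h(y)e^{i(\xi\cdot f(y)-\eta\cdot y)}dy\Big|\le Ce^{-c|\Delta|}.$$

**Proof** Replace $y$ by $y-it\Delta/|\Delta|$, with $t>0$ small. The real part of the oscillatory exponent becomes $-t|\Delta|+O(tN|y-x|+t^2N)$. The modulus of the Gaussian is multiplied by $e^{Nt^2/2}$. The integral is therefore at most $Ce^{-t|\Delta|+Ct^2N}$. Fix $t$ with $Ct\le\delta/2$. (QED)

**Lemma 8** If $f$ is not affine, there are $\kappa\in(1,D(f))$ and $\rho_0>0$, depending only on $f$, with the following property. For all large $N$, some subspace of dimension at most $\kappa|B|N^d$ is within $Ce^{-\rho_0N}$ of every $e_k$ and $Ke_k$ with $|k|\le N$.

**Proof** We first show that the mean of $|B_x|$ over $\mathbb T^d$ is less than $|\mathcal U|$. Otherwise, by continuity, $|B_x|=|\mathcal U|$ for all $x$, so all the $B_x$ have the same closure. If that closure is $\bar B$, then $\|Df\|\le1$ everywhere. Since $|\det Df|$ has mean one, $Df$ is then orthogonal. If the closure is larger, the ellipsoids $Df(x)^\top B$ share an open piece of boundary and hence coincide. In both cases $Df^\top Df$ is constant. Thus $f$ is a local isometry between constant flat metrics and is affine, a contradiction.

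Choose $\kappa$ so that $\kappa|B|$ lies strictly between that mean and $|\mathcal U|$. Fix a small $\delta>0$. Divide $[0,2\pi)^d$ into cubes $I$, with centers $x_I$ and side $\ell\le\delta$, on each of which $Df$ varies by at most $\delta$. Let $I'$ be the concentric cube of side $(1+\delta)\ell$, and put $\chi_I=1_I*\gamma_N$. The $2\pi$-periodizations of the $\chi_I$ sum to one. It therefore suffices to approximate the functions $u=\chi_Ie_k$ and $u=\chi_IKe_k$.

Outside $I'$, the function $u$ is $O(e^{-cN})$ with Gaussian tails. Inside $I'$, it agrees up to $O(e^{-cN})$ with its periodization of period $(1+\delta)\ell$. The Fourier coefficients of that periodization are constant multiples of the Fourier transform of $u$ at the points

$$\eta\in\frac{2\pi}{(1+\delta)\ell}\mathbb Z^d .$$

Apply Lemma 7, to $f$ or to the identity map, and integrate over $x\in I$. It shows that the coefficients with $\eta\notin N(B_{x_I}+2\delta B)$ have total modulus $O(e^{-cN})$.

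Take the span of the $2\pi$-periodizations of $1_{I'}(y)e^{i\eta\cdot y}$, over all $I$ and the remaining $\eta$. It gives the required approximation. Its dimension is at most

$$(1+o(1))N^d\sum_I\Big(\frac{(1+\delta)\ell}{2\pi}\Big)^d|B_{x_I}+2\delta B|,$$

which is below $\kappa|B|N^d$ when $\delta$ is small enough. (QED)

**Assumption 9** In the pulse model, one of the following holds.

(a) The map $f$ is not affine, and $w(t)=e^{-2\rho t}$ with $0<\rho\le\rho_0$, where $\rho_0$ is given by Lemma 8.

(b) We have $D(f)>2$, and $w(t)e^{2\rho t}$ is eventually nonincreasing for some $\rho>0$.

Case (b) includes Gaussian pulses of every width. In that case fix any $\kappa\in(2,D(f))$. In both cases define $N$ by

$$r=\kappa|B|N^d .$$

Then, for all $m\ge r$ and all large $r$,

$$s_{r+1}\le Cw(N). \tag{7}$$

Indeed, $S_m\le S_\infty$, so $s_{r+1}\le\|(I-P)\Psi\|^2+\|(I-P)K\Psi\|^2$ for every orthogonal projection $P$ of rank at most $r$. The frequencies $|k|>N$ contribute $O(w(N))$. In case (b), take the span of all $e_k$ and $Ke_k$ with $|k|\le N$, which removes the other frequencies. In case (a), take the subspace of Lemma 8. The other frequencies then contribute $O(e^{-2\rho_0N})=O(w(N))$.

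For $k\in\mathbb Z^d$ define the wave packet

$$u_{x,k}(y)=p(y)^{-1}e_k(y)\sum_{\nu\in2\pi\mathbb Z^d}\gamma_N(y-x+\nu).$$

Its norm is comparable to $N^{d/4}$, and

$$\langle v,u_{x,k}\rangle=\sum_j\hat v(k+j)e^{-|j|^2/(2N)}e^{ij\cdot x}. \tag{8}$$

**Lemma 10** Suppose Assumption 9 holds, $m\ge r$, and $Q$ is leading. Fix $\delta\in(0,1/2)$, and let $r$ be large. If $|Df(x)^{-\top}k|\le(1-2\delta)N$, there is a trigonometric polynomial $\varphi\in V_m$, with frequencies of length at most $(1-\delta)N$, such that

$$\|\varphi\|\le CN^{d/4},\qquad\|u_{x,k}-K\varphi\|\le Ce^{-cN},\qquad\|(I-Q)u_{x,k}\|\le Ce^{-cN}.$$

The last bound also holds if $|k|\le(1-2\delta)N$.

**Proof** The function $u_{x,k}\circ f^{-1}$ extends holomorphically to a fixed strip, with modulus at most $e^{CN}$. Its Fourier coefficients with $|j|\ge C_1N$ therefore have exponentially small sum if $C_1$ is large. Its $j$th coefficient is

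$$(2\pi)^{-d}\int_{\mathbb R^d}\gamma_N(y-x)\frac{|\det Df(y)|}{p(y)}e^{i(k\cdot y-j\cdot f(y))}dy .$$

For $(1-\delta)N<|j|<C_1N$, we have $|Df(x)^\top j-k|\ge cN$. By Lemma 7 this coefficient is exponentially small.

Let $\varphi$ be the Fourier sum over $|j|\le(1-\delta)N$. The first two bounds follow. Since $m\ge r$ and $\kappa>1$, we have $\varphi=\Psi_mb$ with $|b|\le CN^{d/4}w((1-\delta)N)^{-1/2}$. By (2) and (7),

$$\|(I-Q)K\varphi\|\le CN^{d/4}\Big(\frac{w(N)}{w((1-\delta)N)}\Big)^{1/2}\le CN^{d/4}e^{-\rho\delta N}.$$

This proves the third bound. For the last assertion, repeat the argument with the identity map in place of $f$, using the first inequality of (2). (QED)

The next lemma is the central step. It shows that a frequency present at one position must be retained at all positions, unless $\Pi$ is exponentially large.

**Lemma 11** Suppose Assumption 9 holds and $m=\infty$. Let $\zeta\in\mathcal U$ have rationally independent coordinates. There are an open ball $O\ni\zeta$ and constants $c,C>0$ such that, for all large $r$,

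$$1-E_{kk}\le C(1+\|\Pi e_k\|)e^{-cN}\qquad(k\in\mathbb Z^d\cap NO).$$

**Proof** Choose $x_0$ with $\zeta\in B_{x_0}$. By Lemma 10, there are balls $J\ni x_0$ and $O\ni\zeta$, with $0\notin\bar O$, such that

$$\|(I-Q)u_{x,k}\|\le Ce^{-cN}\qquad(x\in J,\ k\in\mathbb Z^d\cap NO). \tag{9}$$

Write $\theta=k/|k|$. The linear flow on $\mathbb T^d$ in direction $\zeta$ is minimal. After shrinking $O$, there are therefore $t_0,t_1>0$ such that every path $x+t\theta$, $0\le t\le t_1$, spends time at least $t_0$ in $J$.

Put $v=e_k-\Pi e_k$. By (1), $Qv=0$ and $\hat v(j)=\sqrt{w_j/w_k}\,(I-E)_{jk}$. Since $I-E$ is an orthogonal projection,

$$\hat v(k)=1-E_{kk},\qquad\sum_j\frac{w_k}{w_j}|\hat v(j)|^2\le1. \tag{10}$$

Let $F(x)$ be the right side of (8), an entire function of $x\in\mathbb C^d$. From $Qv=0$ and (9),

$$|F(x)|\le C\|v\|e^{-cN}\qquad(x\in J). \tag{11}$$

For real $x$ and $-\rho\le\operatorname{Im}z\le0$, we claim that

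$$|F(x+z\theta)|\le CN^{d/4}(1+\|v\|). \tag{12}$$

In (8), the terms with $\theta\cdot j\le0$ contribute at most $CN^{d/4}\|v\|$ by Cauchy–Schwarz. If $\theta\cdot j>0$, then $|k+j|\ge|k|+\theta\cdot j$, so $e^{\rho\theta\cdot j}\le\sqrt{w_k/w_{k+j}}$. By (10), these terms contribute at most $CN^{d/4}$. This proves (12).

Apply the two-constants theorem to $z\mapsto F(x+z\theta)$ in this strip. The bound (11) holds on a subset of $[0,t_1]$ of length at least $t_0$. The harmonic measure of that subset, seen from $-i\rho/2$, is bounded below independently of $x$, $k$ and $N$. Hence, with a smaller $c$,

$$|F(x-i\rho\theta/2)|\le C(1+\|v\|)e^{-cN}$$

for every real $x$. The mean of $F(x-i\rho\theta/2)$ over $\mathbb T^d$ is $\hat v(k)=1-E_{kk}$. (QED)

## 6. Divergence analysis of operators and eigenvalues

We can now answer Problem 3 for the pulse model. We treat both the classical TLS problem $r=m$ and rank truncation of well-resolved snapshots.

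**Theorem 12** Suppose Assumptions 1 and 9 hold. There is $c>0$ such that, for every sufficiently large $r$ and every noise level $\sigma\ge0$, the following hold with probability one.

(a) If $m=r$, then $\liminf_{n\to\infty}\|\hat T\|\ge\exp(cr^{1/d})$.

(b) We have $\liminf_{m\to\infty}\liminf_{n\to\infty}\|\hat T\|\ge\exp(cr^{1/d})$.

**Proof** By Lemma 5 and the strong convergence $P_m\to I$, it suffices to prove $\|\Pi KP_m\|\ge e^{cN}$ for every admissible $Q$, with $m=r$ and with $m=\infty$.

Let $m=r$. The frequencies in $V_m$ have length at most $(\kappa^{1/d}+o(1))N$. Since $|\mathcal U|>\kappa|B|$ and $\kappa>1$, there are $x$ and $\zeta\in Df(x)^\top B$ with $|\zeta|>\kappa^{1/d}$. Let $k$ be a lattice point nearest to $N\zeta$. Put $u=u_{x,k}$, and take $\varphi$ from Lemma 10.

By (8), $\|P_mu\|\le Ce^{-cN}$. The function $h=\Pi K\varphi$ lies in $V_m$, and $Qu=u+O(e^{-cN})$. Thus

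$$|\langle h,Qu\rangle|\le C\|h\|e^{-cN}.$$

On the other hand, (1) gives

$$\langle h,Qu\rangle=\langle K\varphi,Qu\rangle=\|u\|^2+o(1).$$

Since $\|\varphi\|\le CN^{d/4}$, this proves (a).

Let $m=\infty$, and fix $\kappa'\in(\kappa,D(f))$. Almost every point of $\mathcal U$ has rationally independent coordinates. Hence finitely many balls from Lemma 11 have a union $\mathcal O$ of volume greater than $\kappa'|B|$. For large $N$, the set $N\mathcal O$ contains at least $\kappa'|B|N^d$ lattice points. But

$$E_{kk}\ge0,\qquad\sum_kE_{kk}=r=\kappa|B|N^d .$$

Some $k\in N\mathcal O$ therefore has $E_{kk}\le\kappa/\kappa'<1$. Lemma 11 gives $\|\Pi e_k\|\ge e^{cN}$, after decreasing $c$. Since $e_k=K(e_k\circ f^{-1})$ and $\|e_k\circ f^{-1}\|=1$, this proves (b). (QED)

The theorem applies to a single typical trajectory of the area-preserving Anosov map

$$(x,y)\mapsto(2x+y+\epsilon\sin x,\ x+y+\epsilon\sin x),$$

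for small $\epsilon\ne0$ and a pulse as in Assumption 9(a). Chaos is not required. The theorem also applies to any Gaussian pulse moved by a circle map that is analytically conjugate to an irrational rotation and has $\max|f'|>2$.

**Corollary 13** Under Assumption 9, let $T_r=\Pi KP_m$ be any sequence of limit operators with $r\to\infty$, where $m=r$ or $m=\infty$.

(a) There is a real-analytic observable $\varphi$ with $\sup_r\|T_r\varphi\|=\infty$.

(b) For large $r$, a complex perturbation of $T_r$ of norm at most $\exp(-cr^{1/d})$ produces an eigenvalue of modulus at least $\exp(cr^{1/d})$.

**Proof** The test functions in the proof of Theorem 12 have modulus at most $CN^de^{C\epsilon N}$ on a strip of small width $\epsilon$. Their images have norm at least $e^{cN}$. Choose $\epsilon$ with $C\epsilon<c$, and apply the uniform boundedness principle to the bounded holomorphic functions on that strip. Taking a real or imaginary part gives (a).

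For (b), put $R=\|T_r\|^{1/4}$. We may assume that all eigenvalues have modulus less than $R$. Then $T_r=(2\pi i)^{-1}\oint_{|z|=R}z(z-T_r)^{-1}dz$. Some $z$ on this circle thus has $\|(z-T_r)^{-1}\|\ge\|T_r\|^{1/2}$. It is an eigenvalue after a rank-one perturbation of norm at most $2\|T_r\|^{-1/2}$. (QED)

Affine maps must be excluded from Theorem 12(b). If $f$ is affine and $p$ is constant, then $W$ and $S_\infty$ are Fourier multipliers. Call $r$ *separated* if $s_r>s_{r+1}$ for $m=\infty$. For these maps $\Pi=Q$ at separated ranks, so $\Pi K\to K$ strongly.

This stability is fragile, and its failure is visible in the eigenvalues themselves. Let $\mathcal G$ be the set of real, positive, boundedly invertible operators $G$ on $\ell^2$ with $G-I$ compact, in the norm topology. It is a Baire space. If $g^0$ denotes the pulse observables, we call $g=G^{1/2}g^0$ a *recalibration*. Noise is added after recalibration, as in Assumption 1.

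For separated $r$, Lemma 5 shows that the computed eigenvalues have an almost sure limit $\Lambda_r$ as $n\to\infty$ and then $m\to\infty$. The one-step prediction error $\int|g^{(m)}\circ f-\hat Ag^{(m)}|^2d\mu$ has the limit

$$\mathcal E_r=\|(I-\Pi)K\Psi\|_{\mathrm{HS}}^2 .$$

**Theorem 14** Suppose Assumption 1 holds. Let $f$ be given by a hyperbolic matrix $M\in SL_2(\mathbb Z)$, let $\mu$ be uniform, and let $w(t)=e^{-t^2}$. For all $G$ in a dense $G_\delta$ subset of $\mathcal G$, every complex number is an accumulation point of the sets $\Lambda_r$, and $\limsup\mathcal E_r=\infty$. Here $r\to\infty$ through separated ranks.

**Proof** Fix $r_0$, an open disc and a bound. Consider two conditions on $G$: that $\Lambda_r$ meets the disc for some separated $r>r_0$, and that $\mathcal E_r$ exceeds the bound for some such $r$. Both are open. By Baire's theorem, it suffices to achieve each of them arbitrarily near any $G_0\in\mathcal G$ for which $G_0-I$ has finitely many nonzero entries.

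Let $\beta>2$ be the modulus of the expanding eigenvalue of $M$. Write lattice points as $k=av_u+bv_s$, with $v_u,v_s$ unit expanding and contracting eigenvectors of $M^\top$. The product $|ab|$ is constant along orbits. Choose $k$ with $1<|b/a|<3/2$ and with $|ab|$ so large that the orbits of $\pm k$ avoid all frequencies involved in $G_0-I$.

For a large integer $h$, put $L=2h+1$ and

$$k_j=(M^\top)^{j-h}k,\qquad\phi_j=\sqrt2\cos(k_j\cdot x),\qquad\alpha_j=e^{-|k_j|^2}\qquad(j\in\mathbb Z).$$

The $\phi_j$ are orthonormal, and $K\phi_j=\phi_{j+1}$. As $h\to\infty$,

$$|k_0|\sim|b|\beta^h,\qquad\max_{1\le j<L}|k_j|\sim|k_{L-1}|\sim|a|\beta^h,\qquad|k_L|\sim|a|\beta^{h+1}.$$

Thus $\alpha_j\le\alpha_0$ for $j\le0$ and $j\ge L$. Moreover, since $\beta^2>1+b^2/a^2$,

$$\min_{1\le j<L}\frac{\alpha_j}{\alpha_0}\to\infty,\qquad\Big(\frac{\alpha_0}{\alpha_L}\Big)^{1/L}\to\infty,\qquad\frac{\alpha_{L-1}\alpha_0}{\alpha_L}\to\infty. \tag{13}$$

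Fix $\epsilon_0\in(0,1)$. Add $\epsilon\in[0,\epsilon_0]$ to the two entries of $G_0$ that couple the coordinates of $\phi_0$ and $\phi_L$. Put $\eta=\epsilon\sqrt{\alpha_0\alpha_L}$.

The closed span $H$ of the $\phi_j$ reduces $K$ and $W$. On $H$, the operator $W$ has diagonal $\alpha_j$ and a coupling $\eta$ between $\phi_0$ and $\phi_L$. The operator $S_\infty$ has diagonal $\alpha_j+\alpha_{j-1}$ and couplings $\eta$ in the pairs $(\phi_0,\phi_L)$ and $(\phi_1,\phi_{L+1})$.

Let $r$ be the number of eigenvalues of $S_\infty$ exceeding $3\alpha_0$. This rank is separated. Diagonalizing the two $2\times2$ blocks shows that $H\cap\operatorname{ran}Q$ has the basis

$$q_1=\phi_1+\delta'\phi_{L+1},\qquad q_j=\phi_j\ \ (1<j<L),\qquad q_L=\phi_L+\delta\phi_0 .$$

Here $\delta,\delta'\ge0$ are continuous in $\epsilon$ and are $o(\eta/\alpha_0)$, uniformly in $\epsilon$. In particular $r\ge L$.

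The matrix $\langle Wq_j,q_i\rangle$ is diagonal. Its entries are $\alpha_j$ for $1<j<L$, together with

$$\alpha_1+\delta'^2\alpha_{L+1}\sim\alpha_1,\qquad\alpha_L+2\eta\delta+\delta^2\alpha_0\sim\alpha_L .$$

The only nonzero entries of $\langle KWq_j,q_i\rangle$ are $\langle KWq_j,q_{j+1}\rangle=\alpha_j$ for $j<L$, and

$$\langle KWq_L,q_1\rangle=\eta+\delta\alpha_0+\delta'(\alpha_L+\eta\delta)=(1+o(1))\eta .$$

By (3), $\Lambda_r$ contains all the roots of

$$\lambda^L=\Gamma(\epsilon),\qquad\Gamma(\epsilon)=(1+o(1))\,\epsilon\sqrt{\alpha_0/\alpha_L}.$$

The function $\Gamma$ is continuous and nonnegative, with $\Gamma(0)=0$. By (13), $\Gamma(\epsilon_0)^{1/L}\to\infty$. Given any radius, for large $L$ we can therefore place $L$ equally spaced eigenvalues on the circle of that radius. This lets $\Lambda_r$ meet the prescribed disc.

Finally, $\Pi\phi_L=Wq_L/\langle Wq_L,q_L\rangle$, whose coefficient on $\phi_0$ is $(1+o(1))\eta/\alpha_L$. Since $\phi_{L-1}$ is an eigenvector of $W$, the choice $\epsilon=\epsilon_0$ gives

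$$\mathcal E_r\ge\alpha_{L-1}\|(I-\Pi)\phi_L\|^2\ge(1-o(1))\epsilon_0^2\frac{\alpha_{L-1}\alpha_0}{\alpha_L}\to\infty .$$

As $\epsilon_0$ is arbitrary, both conditions are dense. (QED)

In Theorem 14 the Koopman operator is unitary. For every $G$, the limits of noise-corrected least squares DMD have all their eigenvalues in the closed unit disc, and their prediction error tends to zero.

## 7. Concluding remarks

The hypothesis of a finite-dimensional invariant subspace in [7] can be relaxed to a bounded linear law of infinite rank, but it cannot simply be dropped. Without it, TLS-DMD can fail to approximate the Koopman operator even for analytic dynamics, analytic snapshots and unlimited data. The failure belongs to the algorithm, because noise-corrected least squares converges on the same data. That correction does not require prior knowledge of $\sigma$ when $m\to\infty$ before $r\to\infty$: the smallest eigenvalue of $n^{-1}XX^\top$ tends to $\sigma^2$ as $n\to\infty$ and then $m\to\infty$.

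All our results take $n\to\infty$ first. Theorem 12 concerns the $L^2(\mu)$ operator norm, that is, errors relative to the size of the observable. It does not by itself show that the unperturbed eigenvalues or the total prediction error diverge. We proved those conclusions only in the setting of Theorem 14. Pulse spectra between polynomial and exponential decay remain open, as do Gaussian pulses for non-affine maps with $D(f)\le2$.
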